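# A short derivation of the improved gradient test in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vargas, Ferrari and Lemonte (2014) gave a Bartlett-type correction for the gradient statistic in generalized linear models, after which the chi-squared approximation has error of order $n^{-2}$. We give a short, self-contained proof. It rests on the fact that the gradient statistic is the radial derivative of the profile log-likelihood. This reduces the correction to four Gaussian averages, and one differentiation rule then gives the matrix formulas. The precision parameter may be known or unknown, and the correction is evaluated at the restricted estimates. The same calculation covers tests on the precision parameter, where it amends two coefficients.

## 1 Introduction

The gradient statistic of Terrell (2002) is a companion to the likelihood ratio, Wald and score statistics. All four have the same chi-squared null limit, which can be inaccurate in small samples. For the likelihood ratio statistic, the leading error is removed by a constant factor (Bartlett, 1937; Lawley, 1956). For the score statistic, Cordeiro and Ferrari (1991) removed it by a factor that is quadratic in the statistic.

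In generalized linear models (GLMs), these factors were computed by Cordeiro (1983, 1987), Cordeiro et al. (1993) and Cribari-Neto and Ferrari (1995). Vargas et al. (2014) found the factor for the gradient statistic. Their derivation has three layers. The first is the general expansion of Vargas et al. (2013), written in joint cumulants of log-likelihood derivatives and stated with error $o(n^{-1})$. The second is the theorem of Cordeiro and Ferrari (1991). The third is the reduction of the cumulant sums to matrices, which is left to a supplement. Work on other models, such as Medeiros and Ferrari (2016), takes the same route.

The proof below quotes none of these results. Its starting point is that the gradient statistic is obtained from the profile log-likelihood ratio by multiplying the Taylor term of degree $j$ by $j$. The statistic therefore needs no expansion of its own when the coefficients are computed, and its Laplace transform comes from rescaling one Gaussian integral. No mixed cumulants occur. A separate lemma, in which no coefficient is computed, gives the error $O(n^{-2})$.

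The other ideas are borrowed. Averaging over the parameter to obtain a frequentist expansion is the device of Woodroofe (1986), Bickel and Ghosh (1990) and Ghosh and Mukerjee (1991), and it also underlies Vargas et al. (2013). Integrating out nuisance parameters by Laplace's method follows Tierney and Kadane (1986); DiCiccio and Stern (1993) used such an approximation for posterior Bartlett factors. The error lemma follows the pattern of Bhattacharya and Ghosh (1978), with the parity argument of Barndorff-Nielsen and Hall (1988). As in Bai and Rao (1991), it needs Cramér's condition in only some directions.

Section 2 describes the model. Sections 3 and 4 state the results for the regression and precision parameters, and Section 5 proves them. Section 6 contains closing remarks, and the Appendix proves the error lemma.

## 2 The model and the gradient test

Let $Y_1,\dots,Y_n$ be independent, with densities
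$$
\exp\{\phi[y\theta_l-b(\theta_l)+c(y)]+a(y,\phi)\},\qquad \phi>0 .
$$
A link function relates the mean $\mu_l$ to $\eta_l=x_l^\top\beta$, where $\beta\in\mathbb R^p$ and $x_l^\top$ is the $l$th row of $X$. The variance function is $V=d\mu/d\theta$. We regard $\mu$ and $\theta$ as functions of $\eta$, and primes denote derivatives in $\eta$.

If $\phi$ is known, the parameter is $\vartheta=\beta$ and the canonical statistic is $Y_l$. If $\phi$ is unknown, we take $a(y,\phi)=\phi a_0(y)+a_1(\phi)+a_2(y)$, as the formulas of Vargas et al. (2014) require. Then $\vartheta=(\beta,\phi)$, the canonical statistic is $(Y_l,\,c(Y_l)+a_0(Y_l))$, and we put $d_{(j)}=\phi^j\,d^ja_1/d\phi^j$.

Vargas et al. (2014) leave the regularity conditions implicit. We use the following standard ones, with $p$ fixed.

* **(C1)** The $x_l$ are bounded, and the least eigenvalue of $X^\top X/n$ is bounded away from zero.
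* **(C2)** The true parameter is interior to a compact convex set $\Theta$, over which likelihoods are maximized. For $\vartheta\in\Theta$, the $\eta_l$ lie in a fixed compact interval on which $\theta$ is smooth and $\theta'\ne0$. The canonical parameters lie in a fixed compact subset of the interior of the natural parameter space.
* **(C3)** For each canonical parameter, the canonical statistic satisfies Cramér's condition: the modulus of its characteristic function has upper limit less than one at infinity.

Taking $\Theta$ to be a small ball gives the consistent roots of the likelihood equations. For known $\phi$, (C3) holds for every Lebesgue density. For unknown $\phi$, it holds in the normal, gamma and inverse normal models, because the sum of two copies of the canonical statistic has a density in the plane. Some such condition is necessary: in a Bernoulli sample with only an intercept, the test statistic has atoms of order $n^{-1/2}$.

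Let $\ell$ be the log-likelihood, without the terms free of $\vartheta$. Split $\vartheta=(\psi,\nu)$, where $\psi$ has dimension $q$. Let $\hat\vartheta$ maximize $\ell$, and let $\tilde\vartheta_\psi$ maximize it with $\psi$ fixed. The gradient statistic for testing the value $\psi$ is
$$
S=S(\psi)=(\hat\psi-\psi)^\top\,\nabla_\psi\ell(\tilde\vartheta_\psi).
$$
Given functions $A_1,A_2,A_3$ of $\vartheta$, its corrected version is
$$
S^*=S\{1-(c_T+b_TS+a_TS^2)\},\tag{1}
$$
$$
a_T=\frac{A_3}{12q(q+2)(q+4)},\qquad b_T=\frac{A_2-2A_3}{12q(q+2)},\qquad c_T=\frac{A_1-A_2+A_3}{12q},
$$
with the $A_j$ evaluated at $\tilde\vartheta_\psi$.

## 3 Improved tests on the regression parameters

Consider $\mathcal H_0:\beta_1=\beta_{10}$, where $\psi=\beta_1$ consists of the first $q$ coefficients and $X=[X_1\ X_2]$. For each observation define
$$
w=\mu'\theta',\qquad f=\mu''\theta',\qquad g=\mu'\theta'',\qquad r=f+g=w',\qquad k=f+2g,
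$$
$$
d=r',\qquad t=k',\qquad e=\mu'''\theta'+3\mu''\theta''+3\mu'\theta'''.
$$
The quantities $w,f,g,d,t,e$ are those of Vargas et al. (2014). Indeed, $\theta'=\mu'/V$ gives, in their notation,
$$
\mu'''\theta'=\lambda_3,\qquad \mu''\theta''=\lambda_2-\lambda_1,\qquad \mu'\theta'''=\lambda_3-3\lambda_1+2\lambda_4-\lambda_5,
$$
and $d,t,e$ combine these three products with weights $(1,2,1)$, $(1,3,2)$ and $(1,3,3)$.

We treat $r$ and $k$ as $n$-vectors, and collect $w,d,t,e$ in diagonal matrices $\mathbf W,\mathbf D,\mathbf T,\mathbf E$. Put
$$
Z=X(X^\top\mathbf WX)^{-1}X^\top,\qquad Z_2=X_2(X_2^\top\mathbf WX_2)^{-1}X_2^\top,\qquad Z_1=Z-Z_2,
$$
with $Z_2=0$ if $q=p$. A subscript $d$ keeps only the diagonal, $\odot$ is the elementwise product, and $Z^{(j)}$ is an elementwise power. With these abbreviations, the coefficients of Vargas et al. (2014) are
$$
\begin{aligned}
\phi A_{T1}={}&12\,r^\top[Z_dZZ_d-Z_{2d}Z_2Z_{2d}+Z^{(3)}-Z_2^{(3)}]\,r-12\operatorname{tr}\mathbf D(Z_d^2-Z_{2d}^2)\\
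&-6\,k^\top[Z_{1d}(ZZ_d+Z_2Z_{2d})+(Z+Z_2)\odot(Z^{(2)}-Z_2^{(2)})]\,r+6\operatorname{tr}\mathbf TZ_{1d}(Z_d+Z_{2d})\\
&-12\,k^\top[Z_{2d}(ZZ_d-Z_2Z_{2d})+Z_1\odot Z_2^{(2)}]\,r+12\operatorname{tr}\mathbf TZ_{1d}Z_{2d}\\
&+3\,k^\top[Z_{2d}(Z_1+2Z_2)Z_{1d}+Z_{2d}Z_1Z_{2d}+2Z_1\odot Z_2^{(2)}]\,k-6\operatorname{tr}\mathbf EZ_{1d}Z_{2d},\\[4pt]
\phi A_{T2}={}&6\,k^\top[Z_{1d}(ZZ_d-Z_2Z_{2d})+Z_1\odot(Z^{(2)}-Z_2^{(2)})]\,r-6\operatorname{tr}\mathbf TZ_{1d}^2\\
&-3\,k^\top[Z_{2d}Z_1Z_{1d}+Z_{1d}Z_2Z_{1d}+2Z_2\odot Z_1^{(2)}]\,k+3\operatorname{tr}\mathbf EZ_{1d}^2-3\phi A_{T3},\\[4pt]
\phi A_{T3}={}&k^\top[\tfrac34Z_{1d}Z_1Z_{1d}+\tfrac12Z_1^{(3)}]\,k,
\end{aligned}
$$
together with
$$
A_{T1,\beta\phi}=\frac{6q[d_{(3)}+(2-p+q)d_{(2)}]}{nd_{(2)}^2},\qquad A_{T2,\beta\phi}=\frac{3q(q+2)}{nd_{(2)}}.
$$
The last two are replaced by zero when $\phi$ is known.

**Theorem 1** (Vargas et al., 2014). *Assume (C1)–(C3). In (1), take $A_1=A_{T1}+A_{T1,\beta\phi}$, $A_2=A_{T2}+A_{T2,\beta\phi}$ and $A_3=A_{T3}$. Then, under $\mathcal H_0$,*
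$$
\sup_x\,|\Pr(S^*\le x)-\Pr(\chi^2_q\le x)|=O(n^{-2}).\tag{2}
$$

## 4 Improved tests on the precision parameter

Now let $\psi=\phi$, so that $q=1$.

**Theorem 2.** *Under (C1)–(C3) and $\mathcal H_0:\phi=\phi_0$, the bound (2) holds with*
$$
nA_1=-\frac{3p(p-2)}{d_{(2)}}+\frac{9pd_{(3)}+6d_{(4)}}{d_{(2)}^2}-\frac{12d_{(3)}^2}{d_{(2)}^3},
$$
$$
nA_2=\frac{3(pd_{(3)}+d_{(4)})}{d_{(2)}^2}-\frac{33d_{(3)}^2}{4d_{(2)}^3},\qquad nA_3=-\frac{5d_{(3)}^2}{4d_{(2)}^3}.
$$

Here $A_1$, and the sign of $pd_{(3)}$ in $A_2$, differ from Section 4 of the arXiv version of Vargas et al. (2014). The normal linear model offers an independent check. There $S=\frac n2(n/U+U/n-2)$ with $U\sim\chi^2_{n-p}$, so
$$
\mathrm E(S)=1+\frac{(p+2)^2}{2(n-p-2)}.
$$
To order $n^{-1}$ this should equal $1+A_1/12$. With $(d_{(2)},d_{(3)},d_{(4)})=(-\frac12,1,-3)$, Theorem 2 gives the required value $nA_1=6(p+2)^2$. The earlier expression gives $6p(p-4)$.

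## 5 Derivation of the corrections

Let $K,C,Q$ be the arrays of expected second, third and fourth derivatives of $-\ell$, as functions of $\vartheta$. Square brackets denote contraction with vectors or symmetric matrices. For example, $C[P]_i=\sum C_{ijk}P_{jk}$ and $Q[P,R]=\sum Q_{ijkm}P_{ij}R_{km}$. Put
$$
N=\begin{pmatrix}0&0\\0&K_{\nu\nu}^{-1}\end{pmatrix},\qquad M=K^{-1}-N,\qquad u=C[M],\qquad v=C[N],
$$
$$
\langle P_1,P_2,P_3\rangle=\sum C_{ijk}C_{abc}(P_1)_{ia}(P_2)_{jb}(P_3)_{kc}.
$$
Divergences are taken in $\vartheta$, row by row for a matrix. In Sections 5.1 and 5.2 we prove (2), for either choice of $\psi$, with
$$
\begin{aligned}
A_1={}&12\operatorname{div}\operatorname{div}M+6\operatorname{div}\{(M+2N)u\}+12\operatorname{div}(Mv)\\
&+3v^\top(M+2N)u+3v^\top Mv+6\langle M,N,N\rangle-6Q[M,N],\\
A_2={}&-6\operatorname{div}(Mu)-3v^\top Mu-3u^\top Nu-6\langle M,M,N\rangle+3Q[M,M]-3A_3,\\
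A_3={}&\tfrac34u^\top Mu+\tfrac12\langle M,M,M\rangle .
\end{aligned}\tag{3}
$$
Section 5.3 shows that these are the coefficients in Theorems 1 and 2.

Call a quantity *negligible* if it is $O(n^{-m})$ for every $m$, and put $\delta=n^{-1/2}\log n$. Let $\mathcal G_\vartheta$ be the event that $n^{-1}(\ell-\mathrm E_\vartheta\ell)$ and its derivatives up to order six are bounded by $\delta$ on $\Theta$. These are averages of centred canonical statistics with smooth bounded coefficients. Bernstein's inequality on a grid of mesh $1/n$ shows that $\Pr_\vartheta(\mathcal G_\vartheta^c)$ is negligible, uniformly on $\Theta$.

The cumulant function is strongly convex on compact sets. Hence (C1) and (C2) give
$$
n^{-1}\mathrm E_\vartheta\{\ell(\vartheta)-\ell(\vartheta_1)\}\ge c_0|\vartheta-\vartheta_1|^2\qquad(\vartheta,\vartheta_1\in\Theta)
$$
for some $c_0>0$. Suppose that $\vartheta$ is interior, $n$ is large and $\mathcal G_\vartheta$ holds. Then $\ell/n$ is strongly concave in a fixed ball around $\vartheta$, and is below its maximum by a fixed amount outside that ball. Both estimates are within $O(\delta)$ of $\vartheta$, and the restricted estimate is locally a smooth function of the tested value.

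### 5.1 The expansion on average

Let $\Delta(\psi)=\ell(\hat\vartheta)-\ell(\tilde\vartheta_\psi)$, and let $\Delta_j$ be its Taylor term of degree $j$ in $\psi-\hat\psi$. The nuisance score vanishes at $\tilde\vartheta_\psi$, so $\nabla\Delta(\psi)=-\nabla_\psi\ell(\tilde\vartheta_\psi)$. Euler's identity for homogeneous polynomials now gives
$$
S(\psi)=(\psi-\hat\psi)^\top\nabla\Delta(\psi)=2\Delta_2+3\Delta_3+4\Delta_4+O(n|\psi-\hat\psi|^5).\tag{4}
$$

Fix $\alpha>0$, and put $s=(1+2\alpha)^{-1}$ and $\tau=s-1$. The Laplace transform of $\chi_q^2$ at $\alpha$ is $s^{q/2}$.

**Lemma 1.** *For every smooth function $\pi$ with compact support in the interior of $\Theta$,*
$$
\int\pi(\vartheta)\{\mathrm E_\vartheta e^{-\alpha|S(\psi)|}-s^{q/2}\}\,d\vartheta=\frac{s^{q/2}}{24}\int\pi\,(A_1\tau+A_2\tau^2+A_3\tau^3)\,d\vartheta+o(n^{-1}).
$$

*Proof.* By Fubini's theorem, the left side equals $\int_\Theta\mathrm E_{\vartheta_0}(I)\,d\vartheta_0$, where
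$$
I=\int\pi\,\{e^{-\alpha|S(\psi)|}-s^{q/2}\}\,e^{\ell}\,d\vartheta\Big/\int_\Theta e^\ell\,d\vartheta .
$$
Since $|I|\le\sup|\pi|$, we may work on $\mathcal G_{\vartheta_0}$. There $I$ is exponentially small if $\vartheta_0$ is at least a fixed distance from the support of $\pi$. The remaining $\vartheta_0$ stay away from the boundary of $\Theta$, and the expansions below are uniform in them.

*Step 1: rescaling.* Let $J=-\nabla^2\ell$, and put
$$
\Omega(\vartheta)=\{\det J_{\nu\nu}(\hat\vartheta)/\det J_{\nu\nu}(\vartheta)\}^{1/2},\qquad \rho(\psi)=(\pi\Omega)(\tilde\vartheta_\psi).
$$
Laplace's method in $\nu$ gives
$$
I=\frac{\int(e^{-\Delta-\alpha S}-s^{q/2}e^{-\Delta})(\rho+n^{-1}\rho^*)\,d\psi}{\{1+o(1)\}\int e^{-\Delta_2}\,d\psi}+o(n^{-1}).
$$
Here $\rho^*$ is bounded and Lipschitz, and the integrals may be restricted to $|\psi-\hat\psi|\le\delta$. If there is no nuisance parameter, then $\rho=\pi$, $\rho^*=0$ and $N=0$.

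Let $\rho_j$ be the Taylor terms of $\rho$ at $\hat\psi$. Let $\mathbb E$ denote expectation under the Gaussian density proportional to $e^{-\Delta_2}$. By (4), adding $\alpha S$ to $\Delta$ multiplies $\Delta_j$ by $1+j\alpha$. Rescale $\psi-\hat\psi$ by $\sqrt s$ and expand the exponential. Odd terms integrate to zero, so up to $o(n^{-1})$,
$$
\frac{\int e^{-\Delta-\alpha S}\rho\,d\psi}{s^{q/2}\int e^{-\Delta_2}d\psi}=\mathbb E\big[\rho_0+s\rho_2-(1+3\alpha)s^2\rho_1\Delta_3-(1+4\alpha)s^2\rho_0\Delta_4+\tfrac12(1+3\alpha)^2s^3\rho_0\Delta_3^2\big].
$$
The coefficients are polynomials in $\tau$:
$$
(1+3\alpha)s^2=1+\tfrac12\tau-\tfrac12\tau^2,\qquad(1+4\alpha)s^2=1-\tau^2,\qquad(1+3\alpha)^2s^3=1-\tfrac34\tau^2+\tfrac14\tau^3.
$$
Subtracting the same formula at $\alpha=0$ removes the constant terms, and with them the contribution $n^{-1}\rho^*(\hat\psi)$. Up to $o(n^{-1})$, therefore,
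$$
24s^{-q/2}I=\tau\,\mathbb E(24\rho_2-12\rho_1\Delta_3)+\tau^2\,\mathbb E(12\rho_1\Delta_3+24\rho_0\Delta_4-9\rho_0\Delta_3^2)+3\tau^3\rho_0\,\mathbb E\Delta_3^2.\tag{5}
$$

*Step 2: the four averages.* For the moment, let $K,C,Q$ be the observed derivatives of $-\ell$ at $\hat\vartheta$. Write $\tilde\vartheta_\psi-\hat\vartheta=h+h_2+\cdots$, by degree in $\psi-\hat\psi$. All terms after $h$ lie in the nuisance subspace. The nuisance score equation
$$
N\{K(h+h_2)+\tfrac12C[h,h]+\cdots\}=0
$$
gives $NKh=0$ and $h_2=-\frac12NC[h,h]$. Thus $h$ ranges over the $K$-orthogonal complement of the nuisance subspace, and
$$
\Delta_2=\tfrac12h^\top Kh,\qquad\Delta_3=\tfrac16C[h,h,h],\qquad\Delta_4=\tfrac1{24}Q[h,h,h,h]-\tfrac18C[h,h]^\top NC[h,h].
$$
In particular, $h$ has covariance matrix $M$ under $\mathbb E$.

Differentiating the log-determinant at $\hat\vartheta$ gives
$$
\nabla\log\Omega=-\tfrac12v,\qquad \operatorname{tr}(M\nabla^2\log\Omega)=\tfrac12\langle M,N,N\rangle-\tfrac12Q[M,N].
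$$
Put $\gamma=\nabla(\pi\Omega)=\nabla\pi-\frac12\pi v$. Then $\rho_0=\pi$, $\rho_1=\gamma^\top h$ and $\rho_2=\gamma^\top h_2+\frac12h^\top\nabla^2(\pi\Omega)h$. Pairing the Gaussian factors yields
$$
\begin{aligned}
2\,\mathbb E\rho_1\Delta_3&=\gamma^\top Mu,\\
12\,\mathbb E\Delta_3^2&=3u^\top Mu+2\langle M,M,M\rangle,\\
8\,\mathbb E\Delta_4&=Q[M,M]-u^\top Nu-2\langle M,M,N\rangle,\\
2\,\mathbb E\rho_2&=\operatorname{tr}(M\nabla^2\pi)-\nabla\pi^\top Mv-\gamma^\top Nu+\pi\{\tfrac14v^\top Mv+\tfrac12\langle M,N,N\rangle-\tfrac12Q[M,N]\}.
\end{aligned}
$$
Each right side is $O(n^{-1})$. It changes by $O(\delta/n)$ when we replace $\hat\vartheta$ by $\vartheta_0$ and the observed arrays by the expected ones. Substitute in (5), integrate over $\vartheta_0$, and move the derivatives off $\pi$ by parts. The coefficient of $\pi\tau^j$ is then $A_j$ in (3). ∎

### 5.2 The expansion at a fixed parameter

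To remove the average, we need only the form of the pointwise expansion. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $S^*$ test the true value of $\psi$, and let $\varphi$ be the standard normal density on $\mathbb R^q$. Uniformly in $x$, and locally uniformly in interior $\vartheta$,*
$$
\Pr\nolimits_\vartheta(S^*\le x)=\int_{|z|^2\le x}\{1+n^{-1}\mathcal P(z)\}\varphi(z)\,dz+O(n^{-2}).
$$
*Here $\mathcal P$ is a polynomial whose coefficients are bounded, are continuous in $\vartheta$, and depend on $n$ and $X$ only through the empirical distribution of the $x_l$.*

On $\mathcal G_\vartheta$ we have $0\le S=O(\log^2n)$, by (4) and the local convexity of $\Delta$. Hence
$$
e^{-\alpha|S^*|}-e^{-\alpha|S|}=\alpha e^{-\alpha S}(c_TS+b_TS^2+a_TS^3)+o(n^{-1}),
$$
where the coefficients may be evaluated at $\vartheta$. By Lemma 2, $S$ tends in law to $\chi^2_q$. Under that law, $S^je^{-\alpha S}$ has mean $s^{q/2+j}q(q+2)\cdots(q+2j-2)$. Since $\alpha s=-\tau/2$, the expectation of the last display is, up to $o(n^{-1})$,
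$$
-\frac{s^{q/2}\tau}{24}\{(A_1-A_2+A_3)+(A_2-2A_3)s+A_3s^2\}=-\frac{s^{q/2}}{24}(A_1\tau+A_2\tau^2+A_3\tau^3).
$$
This cancels the term in Lemma 1. Comparing with Lemma 2, we obtain
$$
\int\pi(\vartheta)\Gamma(\vartheta)\,d\vartheta=o(1),\qquad\text{where }\ \Gamma(\vartheta)=\int e^{-\alpha|z|^2}\mathcal P(z)\varphi(z)\,dz.\tag{6}
$$

Now fix any one design in the sequence, and apply (6) to the designs formed by repeating it $m$ times, with $m\to\infty$. Repetition preserves (C1)–(C3) and does not change $\mathcal P$. So $\int\pi\Gamma\,d\vartheta=0$ exactly, for every $\pi$, and $\Gamma=0$ by continuity. This holds for all $\alpha>0$. By uniqueness of Laplace transforms, the $n^{-1}$ term in Lemma 2 vanishes for every $x$. This proves (2) with the coefficients (3).

### 5.3 The matrix formulas

*Proof of Theorem 1, $\phi$ known.* Every term of (3) is proportional to $\phi^{-1}$, so take $\phi=1$. Differentiating the score $\sum_l(y_l-\mu_l)\theta_l'x_l$ gives
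$$
K_{ij}=\sum_lw_lx_{li}x_{lj},\qquad C_{ijm}=\sum_lk_lx_{li}x_{lj}x_{lm},\qquad Q_{ijab}=\sum_le_lx_{li}x_{lj}x_{la}x_{lb}.
$$
Write $\bar P=XPX^\top$. This map sends $K^{-1},N,M$ to $Z,Z_2,Z_1$, and
$$
C[P]=X^\top\bar P_dk,\qquad\langle P_1,P_2,P_3\rangle=k^\top(\bar P_1\odot\bar P_2\odot\bar P_3)k,\qquad Q[P,R]=\operatorname{tr}\mathbf E\bar P_d\bar R_d.
$$
The terms of (3) without a divergence are therefore $A_{T3}$ and the last lines of $A_{T1}$ and $A_{T2}$.

For the divergences, let $P,R\in\{K^{-1},N\}$. We have $\partial_iP=-P(\partial_iK)P$ and $\partial_iK=\sum_lr_lx_{li}x_lx_l^\top$, so $\operatorname{div}P=-PX^\top\bar P_dr$. For any vector $m$ with entries $m(\eta_l)$, the product rule then gives
$$
\operatorname{div}(PX^\top\bar R_dm)=\sum_lm_l'\bar P_{ll}\bar R_{ll}-m^\top[\bar R_d\bar P\bar P_d+\bar P\odot\bar R^{(2)}]\,r.\tag{7}
$$
With $m=r$ and $R=P$, this shows that $12\operatorname{div}\operatorname{div}M$ is the first line of $A_{T1}$. With $m=k$, apply (7) term by term to
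$$
(M+2N)u=(K^{-1}+N)\,C[K^{-1}-N],
$$
$$
Mv=(K^{-1}-N)\,C[N],\qquad Mu=(K^{-1}-N)\,C[K^{-1}-N].
$$
After multiplication by $6$, $12$ and $-6$, the results are the second and third lines of $A_{T1}$ and the first line of $A_{T2}$. ∎

*Proof of Theorem 1, $\phi$ unknown.* Let dots denote derivatives in $\phi$, and put $\kappa=-n\ddot a_1$. Then $\phi^2\kappa=-nd_{(2)}$, $\phi^3\dot\kappa=-nd_{(3)}$ and $\phi^4\ddot\kappa=-nd_{(4)}$. Since $\ell-na_1(\phi)$ is proportional to $\phi$,
$$
K=\operatorname{diag}(K_\beta,\kappa),\quad C_{\phi\beta\beta}=K_\beta/\phi,\quad C_{\phi\phi\beta}=0,\quad C_{\phi\phi\phi}=\dot\kappa,\quad Q_{\phi\phi\beta\beta}=0,\quad Q_{\phi\phi\phi\phi}=\ddot\kappa.\tag{8}
$$
Thus $M$ is bordered by zeros, and $N$ gains the diagonal entry $1/\kappa$. The vectors $u$ and $v$ keep their $\beta$-components and gain
$$
u_\phi=q/\phi,\qquad v_\phi=(p-q)/\phi+\dot\kappa/\kappa.
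$$
Because $MKN=0$, the term $\langle M,N,N\rangle$ is unchanged. Because $MK$ is a projection of rank $q$, the term $\langle M,M,N\rangle$ gains $q/(\phi^2\kappa)$. So $A_3$ is unchanged, while $A_1$ and $A_2$ gain, respectively,
$$
12\,\partial_\phi\Big(\frac{q}{\phi\kappa}\Big)+\frac{6u_\phi v_\phi}{\kappa}=6q\Big(\frac{p-q-2}{\phi^2\kappa}-\frac{\dot\kappa}{\phi\kappa^2}\Big)=A_{T1,\beta\phi},\qquad-\frac{3q^2+6q}{\phi^2\kappa}=A_{T2,\beta\phi}.\qquad∎
$$

*Proof of Theorem 2.* Now $M$ has the single nonzero entry $1/\kappa$, and $N$ has the single nonzero block $K_\beta^{-1}$. By (8), $u_\phi=\dot\kappa/\kappa$, $v_\phi=p/\phi$ and $\langle M,N,N\rangle=p/(\phi^2\kappa)$. The quantities $Nu$, $\langle M,M,N\rangle$ and $Q[M,N]$ vanish. Hence (3) becomes
$$
A_1=\frac{3p(p-2)}{\phi^2\kappa}-\frac{9p\dot\kappa}{\phi\kappa^2}-\frac{6\ddot\kappa}{\kappa^2}+\frac{12\dot\kappa^2}{\kappa^3},\qquad A_2=-\frac{3p\dot\kappa}{\phi\kappa^2}-\frac{3\ddot\kappa}{\kappa^2}+\frac{33\dot\kappa^2}{4\kappa^3},\qquad A_3=\frac{5\dot\kappa^2}{4\kappa^3}.
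$$
These are the stated values. ∎

## 6 Discussion

Identity (4) explains the shape of the correction. The weights $2,3,4$ produce the three polynomials in $\tau$ that lead to (5), and these have degree at most three. This is why a cubic in $S$ suffices. The length of the matrix formulas comes from writing out four divergences, each an instance of (7). The cases of known precision, unknown precision and tests on the precision are all substitutions in (3).

## Appendix: proof of Lemma 2

Put $\epsilon=n^{-1/2}$. Let $\xi$ collect the derivatives of orders one to five of $\epsilon(\ell-\mathrm E_\vartheta\ell)$ at $\vartheta$. Then $\xi=\epsilon\sum_lB_l^\top T_l$, where the $T_l$ are the centred canonical statistics and the matrices $B_l$ are bounded. The moments of $\xi$ are bounded, and $|\xi|=O(\log n)$ on $\mathcal G_\vartheta$. Its covariance matrix may be singular. All bounds below are locally uniform in $\vartheta$.

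*A polynomial square root.* On $\mathcal G_\vartheta$, identity (4) gives $S=n|H^{1/2}(\hat\psi-\psi)|^2$, where $H$ is the average of $n^{-1}\nabla^2\Delta$ over the segment from $\hat\psi$ to $\psi$. The matrix $\nabla^2\Delta$ is the Schur complement of $J_{\nu\nu}$ in $J$ at the restricted estimate, so $H$ is uniformly positive definite.

Replace $n^{-1}(\ell-\mathrm E_\vartheta\ell)$ by its Taylor polynomial of degree five at $\vartheta$. Within $O(\delta)$ of $\vartheta$, this changes the gradient by $O(\delta^6)$ and the Hessian by $O(\delta^5)$. By strong concavity, it changes the estimates and $H^{1/2}(\hat\psi-\psi)$ by $O(\delta^6)$.

After the replacement, the implicit function theorem makes $H^{1/2}(\hat\psi-\psi)$ a smooth function $\Phi(\epsilon\xi)$, with bounded derivatives and $\Phi(0)=0$. Likewise, $a_T,b_T,c_T$ become $\epsilon^2$ times smooth functions of $\epsilon\xi$. Multiply $\epsilon^{-1}\Phi(\epsilon\xi)$ by the square root of the factor in (1), and expand in $\epsilon$. On $\mathcal G_\vartheta$, for large $n$, we get $S^*\ge0$ and
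$$
\sqrt{S^*}=|\Psi(\xi)|+O(n^{-2}),\qquad\Psi(\xi)=L\xi+\sum_{j=1}^4\epsilon^j\Psi_j(\xi),\tag{9}
$$
where the $\Psi_j$ are polynomials with bounded coefficients. The term $L\xi$ is the standardized $\psi$-component of $K^{-1}\nabla\ell$, so its covariance matrix is the identity. By construction, $\Psi$ changes sign when $(\epsilon,\xi)$ does.

*Low frequencies.* Let $|t|\le n^\sigma$, where $t\in\mathbb R^q$ and $\sigma>0$ is small. In $\mathrm Ee^{it^\top\Psi(\xi)}$, expand the factor $e^{it^\top(\Psi(\xi)-L\xi)}$ to fourth order. Each resulting expectation is a combination of derivatives, at $\omega=L^\top t$, of
$$
\mathrm Ee^{i\omega^\top\xi}=\exp\{\epsilon^{-2}\mathcal K(i\epsilon\omega)\}.
$$
Here $\mathcal K$ is the average cumulant generating function of the $B_l^\top T_l$, which is analytic and bounded in a fixed ball. Expanding in $\epsilon$ gives
$$
\mathrm Ee^{it^\top\Psi(\xi)}=e^{-|t|^2/2}\Big\{1+\sum_{j=1}^4\epsilon^j\Pi_j(it)\Big\}+O(\epsilon^5n^{O(\sigma)}),\tag{10}
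$$
with polynomials $\Pi_j$. The calculation is invariant under changing the signs of $\epsilon$, $t$ and $\omega$ together, so $\Pi_j$ has the parity of $j$. Its coefficients are bounded smooth functions of averages, over the design, of smooth functions of $(x_l,\vartheta)$.

*High frequencies.* We show that $\mathrm Ee^{it^\top\Psi(\xi)}$ is negligible for $n^\sigma\le|t|\le n^3$. Put $F(z)=\chi(z/\log n)e^{it^\top\Psi(z)}$, where $\chi$ is smooth, compactly supported and equal to one on a large ball. It suffices to bound $\mathrm EF(\xi)$, which by Fourier inversion is a constant times
$$
\int\hat F(\omega)\,\mathrm Ee^{i\omega^\top\xi}\,d\omega.
$$
Split this integral at $|\omega-L^\top t|=c_1|t|$, with $c_1>0$ small.

In the outer region, consider the phase $t^\top\Psi(z)-\omega^\top z$ on the support of $F$. Its gradient is $L^\top t-\omega+o(|t|)$, and its higher derivatives are $o(|t|)$. Integrating by parts $m$ times gives
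$$
\hat F(\omega)=O\{(\log n)^{\dim\xi}\,|\omega-L^\top t|^{-m}\}
$$
for every $m$. This region therefore contributes a negligible amount.

In the inner region, $\omega^\top\xi$ has standard deviation at least $|t|/2$, while every $|B_l\omega|$ is $O(|t|)$. So $|B_l\omega|\ge c_2|t|$ for a fixed positive fraction of the indices $l$. We also have
$$
|\mathrm Ee^{iz^\top T_l}|\le\exp\{-c_3\min(1,|z|^2)\}.
$$
Near zero this follows from Taylor's formula, and elsewhere from (C3). It is uniform in $l$ because the laws vary continuously in total variation over a compact parameter set. Thus $|\mathrm Ee^{i\omega^\top\xi}|\le\exp\{-c_4\min(n,|t|^2)\}$. The volume of the region and $\sup|\hat F|$ grow at most polynomially in $n$, so this contribution is also negligible.

*Inversion.* Let $\zeta$ be an independent standard normal vector. The characteristic function of $\Psi(\xi)+n^{-5/2}\zeta$ still satisfies (10) for $|t|\le n^\sigma$. Its modulus has negligible integral over $|t|>n^\sigma$, since the Gaussian factor controls $|t|>n^3$. For small enough $\sigma$, Fourier inversion therefore gives this vector the density
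$$
\varphi(z)\Big\{1+\sum_{j=1}^4\epsilon^j\mathcal P_j(z)\Big\}+O(n^{-9/4}),
$$
uniformly in $z$, where $\mathcal P_j$ is a polynomial with the parity of $j$.

Both the density and its main term have negligible mass outside a ball of radius $O(\log n)$. So the remainder contributes $o(n^{-2})$ to any probability. Over a ball centred at zero, the terms $j=1,3$ integrate to zero, and the term $j=4$ contributes $O(n^{-2})$.

Finally, by (9), $|\Psi(\xi)+n^{-5/2}\zeta|$ is within $O(n^{-2})$ of $\sqrt{S^*}$ outside an event of negligible probability. Changing the radius of the ball by $O(n^{-2})$ changes the integral of the main term by $O(n^{-2})$, uniformly in the radius. The lemma follows with $\mathcal P=\mathcal P_2$. ∎
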